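\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Loc}{\mathsf{Loc}}
\newcommand{\Pre}{\mathsf{Pre}}
\newcommand{\MH}{\mathsf{MH}}
\newcommand{\KVMH}{\mathsf{KVMH}}
\newcommand{\Bx}{\mathsf{Box}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\up}{{\uparrow}}

\title{A Short Correctness Proof of the\\ Antichain Algorithm for B\"uchi Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The antichain algorithms of Doyen and Raskin for universality and inclusion of
nondeterministic B\"uchi automata rest on one theorem. It states that a
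quadratic-time procedure, applied to a pair of rank functions $f\le g$,
computes exactly the predecessors of the represented states in the rank-based
complement automaton. We give a short, self-contained proof. We replace each
rank function by the largest set that it represents, which turns the order on
ranks into set inclusion. The theorem then follows from an elementary lemma on
monotone maps of sets. The same lemma gives the companion theorem for
alternating B\"uchi automata, whose published form needs a correction in one
degenerate case.
\end{abstract}

\section{Introduction}

Checking a finite-state program against a specification given by a
nondeterministic B\"uchi automaton (NBW) is a language inclusion problem. The
textbook method complements the specification, for instance by composing the
rank construction of Kupferman and Vardi~\cite{KV01} with the breakpoint
construction of Miyano and Hayashi~\cite{MH84}. The result has exponentially
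many states, each of which is a pair of sets of ranked locations.

Doyen and Raskin~\cite{DR07,DR09} showed how to test this automaton for
emptiness without building it, extending the antichain method for finite
words~\cite{DDHR06}. They evaluate the usual fixed point on sets of states
described by pairs of functions from locations to ranks. Unions and
intersections of such sets are easy to compute. The substance lies in the
predecessor operator, and their main theorem~\cite[Theorem~5.4]{DR09} states
that a simple procedure computes it exactly, returning at most two pairs of
functions. The published proof treats two inclusions, each for empty and for
nonempty breakpoint sets, and follows inequalities between ranks through all
four cases.

In this paper we prove that theorem with no ranks in the case analysis. To see
the idea, observe that a function $f$ describes the sets of ranked locations
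$(\ell,n)$ that all satisfy $n\ge f(\ell)$. These are precisely the subsets of
a single set $\up f$. A pair of functions therefore describes a \emph{box}:
the pairs of subsets of two given sets, with a side condition on emptiness.
The predecessors of a box are easy to find in any breakpoint construction,
because monotonicity lets us always take the largest admissible transition.
After that, it only remains to read off the least rank of each location in the
sets involved. The argument consists of Lemma~\ref{lem:box},
Lemma~\ref{lem:ranks} and the proof of Theorem~\ref{thm:main}, and it uses no
outside result.

The closest earlier work is~\cite{DR09} itself. The algorithms are theirs, as
are the auxiliary set that we call $T$, the transitions built from it, and the
use of the evenness of the top rank. Lemma~\ref{lem:box} is an abstract and
corrected form of their Theorem~4.3 on alternating automata. They also remark
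that their two predecessor algorithms are analogous, but they verify each one
separately. What we add is the passage to the sets $\up f$, which makes the
analogy an exact reduction and removes the second verification.
Antichain methods were developed further for LTL in~\cite{DDMR08} and for
general simulation relations in~\cite{DR10}. Fogarty and Vardi~\cite{FV12}
describe the algorithm in terms of level rankings. Ganty, Ranzato and
Valero~\cite{GRV21} explain antichain algorithms on finite words by abstract
interpretation, and Lemma~\ref{lem:ranks}(a) is a Galois connection in the same
spirit. We know of no earlier proof of the theorem other than that of Doyen and
Raskin.

\paragraph{\textit{Structure of the paper.}}
Section~\ref{sec:defs} presents the two classical constructions in a common
form. Section~\ref{sec:box} computes the predecessors of a box.
Section~\ref{sec:abw} applies this to alternating automata, and
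Section~\ref{sec:univ} proves the main theorem; the latter does not depend on
Section~\ref{sec:abw}. Section~\ref{sec:incl} recalls how the decision
procedures for universality and inclusion follow.

\section{B\"uchi Automata and Classical Constructions}\label{sec:defs}

An NBW is a tuple $\A=\tuple{\Loc,\iota,\Sigma,\delta,\alpha}$ with a finite
set of locations $\Loc$, an initial location $\iota$, a finite alphabet
$\Sigma$, transitions $\delta:\Loc\times\Sigma\to2^{\Loc}$, and accepting
locations $\alpha\subseteq\Loc$. Its language $\Lang(\A)$ consists of the
infinite words having a run from $\iota$ that visits $\alpha$ infinitely often.
In an alternating B\"uchi automaton (ABW), each $\delta(\ell,\sigma)$ is instead
a positive Boolean formula over $\Loc$. For a set $L$ of states of a
nondeterministic automaton, $\Pre_\sigma(L)$ is the set of states with a
$\sigma$-successor in $L$, and $\Pre(L)=\bigcup_\sigma\Pre_\sigma(L)$.

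\begin{defi}\label{def:bp}
Let $U$ be a finite set, let $F\subseteq U$, and for each $\sigma\in\Sigma$ let
$C_\sigma:2^U\to2^U$ be monotone for inclusion. The \emph{breakpoint automaton}
of these data has state set $2^U\times2^U$ and accepting states
$2^U\times\{\emptyset\}$. The $\sigma$-successors of $\tuple{s,o}$ are the pairs
$\tuple{t,p\setminus F}$ such that
\[
p\subseteq t\subseteq U,\qquad s\subseteq C_\sigma(t),\qquad
o\subseteq C_\sigma(p),\qquad\text{and } p=t \text{ if } o=\emptyset .
\]
We call $(t,p)$ a \emph{witness} of the transition.
\end{defi}

\paragraph{Miyano--Hayashi construction.}
For an ABW $\A$, the automaton $\MH(\A)$ is the breakpoint automaton with
\[
U=\Loc,\qquad F=\alpha,\qquad
C_\sigma(x)=\{\ell\mid x\models\delta(\ell,\sigma)\},
\]
and initial state $\tuple{\{\iota\},\emptyset}$. The maps $C_\sigma$ are
monotone because the formulas are positive. This is Definition~2.5
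of~\cite{DR09}.

\paragraph{Rank-based complementation.}
For an NBW $\A$ and an even number $k\ge0$, the automaton $\KVMH(\A,k)$ is the
breakpoint automaton with
\begin{align*}
U&=\{(\ell,n)\in\Loc\times\{0,\dots,k\}\mid n\text{ is even if }\ell\in\alpha\},\\
F&=\{(\ell,n)\in U\mid n\text{ is odd}\},\\
C_\sigma(x)&=\{(\ell,n)\in U\mid
 \forall\ell'\in\delta(\ell,\sigma)\ \exists n'\le n:(\ell',n')\in x\},
\end{align*}
and initial state $\tuple{\{(\iota,k)\},\emptyset}$. We call $n$ the
\emph{rank} of $(\ell,n)$. The maps $C_\sigma$ are again monotone. This is
Definition~2.7 of~\cite{DR09}, with its quantified transition conditions written
as inclusions.

\section{Boxes and Predecessors}\label{sec:box}

Fix a breakpoint automaton and a letter $\sigma$, and write $C$ for $C_\sigma$.
For $S,O\subseteq U$, let
\[
\Bx(S,O)=\{\tuple{s,o}\mid s\subseteq S,\ o\subseteq O,\text{ and }
(o=\emptyset\iff O=\emptyset)\}.
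\]

\begin{lem}\label{lem:box}
Let $O\subseteq S\subseteq U$ and $T=O\cup(S\cap F)$. If $O=\emptyset$ or
$O\not\subseteq F$, then
\[
\Pre_\sigma(\Bx(S,O))=\Bx(C(T),\emptyset)\ \cup\ \Bx(C(S),C(T)),
\]
where the second box is omitted when $C(T)=\emptyset$.
\end{lem}

\begin{proof}
Suppose that $\tuple{s,o}$ has a successor in $\Bx(S,O)$, with witness $(t,p)$.
Then $p\subseteq t\subseteq S$ and $p\setminus F\subseteq O$, so $p\subseteq T$.
If $o=\emptyset$, then $s\subseteq C(t)=C(p)\subseteq C(T)$, and $\tuple{s,o}$
is in the first box. Otherwise $s\subseteq C(t)\subseteq C(S)$ and
$\emptyset\ne o\subseteq C(p)\subseteq C(T)$, and it is in the second.

Conversely, $T\subseteq S$, and $T\setminus F=O\setminus F$ is empty exactly
when $O$ is, by the hypothesis on $O$. So $\tuple{T,T\setminus F}$ and
$\tuple{S,T\setminus F}$ both lie in $\Bx(S,O)$. Every state of the first box
moves to the former with witness $(T,T)$. If $C(T)\neq\emptyset$, every state of
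the second box moves to the latter with witness $(S,T)$.
\end{proof}

\section{Emptiness of ABW}\label{sec:abw}

The emptiness test of~\cite{DR09} for an ABW $\A$ explores $\MH(\A)$ backwards.
It orders the states by letting $\tuple{s,o}\preceq_{\sf alt}\tuple{S,O}$ when
$\tuple{s,o}\in\Bx(S,O)$, so boxes are the downward closures of single states.
Its predecessor step is thus a direct instance of Lemma~\ref{lem:box}.

\begin{thm}\label{thm:abw}
Let $\A$ be an ABW, $\sigma\in\Sigma$, $O\subseteq S\subseteq\Loc$ and
$T=O\cup(S\cap\alpha)$. If $\emptyset\ne O\subseteq\alpha$, let $L=\emptyset$.
Otherwise let $L$ consist of $\tuple{C_\sigma(T),\emptyset}$ and, if
$C_\sigma(T)\ne\emptyset$, of $\tuple{C_\sigma(S),C_\sigma(T)}$. Then $L$ is a
$\preceq_{\sf alt}$-antichain whose downward closure is
$\Pre_\sigma(\Bx(S,O))$ in $\MH(\A)$.
\end{thm}

\begin{proof}
The second component of any successor is disjoint from $\alpha$. Hence the box
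has no predecessor if $\emptyset\ne O\subseteq\alpha$. In the other case
Lemma~\ref{lem:box} applies. When $L$ has two elements, exactly one of them has
an empty second component, so they are incomparable.
\end{proof}

Algorithm~1 of~\cite{DR09} returns this set $L$, except when
$\emptyset\ne O\subseteq\alpha$ and $C_\sigma(T)\ne\emptyset$. It then returns
$\{\tuple{C_\sigma(S),C_\sigma(T)}\}$, although there is no predecessor. This
happens for $\Loc=\alpha=S=O=\{\ell\}$ and $\delta(\ell,\sigma)=\ell$. So the
one-step identity in their Theorem~4.3 fails in this case, and it is repaired by
letting the first test of their algorithm guard both insertions. The exception
cannot occur for the boxes of the next section.

\section{Universality of NBW}\label{sec:univ}

Fix an NBW $\A$, an even number $k\ge0$ and a letter $\sigma$. In this section
$U$, $F$, $C=C_\sigma$ and $\Pre_\sigma$ refer to $\KVMH(\A,k)$. We first recall
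the data structure and the algorithm of~\cite{DR09}.

\paragraph{Characteristic functions.}
A \emph{characteristic function} is a map $f:\Loc\to\mathbb N$ such that
$(\ell,f(\ell))\in U$ whenever $f(\ell)\le k$. All values above $k$ stand for
$\infty$. Accordingly, we regard two functions as equal if they differ only
where both exceed $k$, and we write $f\le g$ if for each $\ell$ either
$f(\ell)\le g(\ell)$ or $g(\ell)>k$. For $x\subseteq U$, let $f_x(\ell)$ be the
least rank of $\ell$ in $x$, or $k+2$ if $\ell$ does not occur in $x$. A pair of
characteristic functions represents the set of states
\[
\sem{f,g}=\{\tuple{s,o}\mid f\le f_s,\ g\le f_o,\text{ and }
(o=\emptyset\iff g=f_\emptyset)\}.
\]
For a set $L$ of pairs, $\sem L$ is the union of the sets represented by its
elements.

\paragraph{The predecessor algorithm.}
Let $\lceil n\rceil^{\sf odd}$ and $\lceil n\rceil^{\sf even}$ be the least odd
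and the least even integer that is at least $n$. With $\max\emptyset=0$, put
\[
\Phi(f)(\ell)=
\begin{cases}
\bigl\lceil\max\{f(\ell')\mid\ell'\in\delta(\ell,\sigma)\}\bigr\rceil^{\sf even}
 &\text{if }\ell\in\alpha,\\
\max\{f(\ell')\mid\ell'\in\delta(\ell,\sigma)\}&\text{otherwise.}
\end{cases}
\]
On input $\tuple{f,g}$, the algorithm does the following.
\begin{enumerate}
\item Let $h(\ell)=g(\ell)$ for $\ell\in\alpha$, and
$h(\ell)=\min\{g(\ell),\lceil f(\ell)\rceil^{\sf odd}\}$ for $\ell\notin\alpha$.
\item Return the set $L_{\Pre}$ consisting of $\tuple{\Phi(h),f_\emptyset}$ and,
if $\Phi(h)\ne f_\emptyset$, of $\tuple{\Phi(f),\Phi(h)}$.
\end{enumerate}
This is Algorithm~2 of~\cite{DR09} with its loops written as maxima: its input
$\tuple{f_{s'},f_{o'}}$ is our $\tuple{f,g}$, and its variables $f_o$ and $f_s$
are $\Phi(h)$ and $\Phi(f)$. It takes $O(|\Loc|^2)$ operations on ranks.

\paragraph{From functions to boxes.}
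To a characteristic function $f$ we associate the set
\[
\up f=\{(\ell,n)\in U\mid f(\ell)\le n\}.
\]
Its characteristic function is $f$, because $(\ell,f(\ell))\in U$ whenever
$f(\ell)\le k$.

\begin{lem}\label{lem:ranks}
Let $f,g$ be characteristic functions and let $x\subseteq U$.
\begin{enumerate}
\item[\textup{(a)}] $x\subseteq\up f$ iff $f\le f_x$. In particular,
$\up g\subseteq\up f$ iff $f\le g$.
\item[\textup{(b)}] If $g=f_\emptyset$, then $\up g=\emptyset$. Otherwise
$\up g\not\subseteq F$.
\item[\textup{(c)}] If $f_x=f$, then $C(x)=\up\Phi(f)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Both sides say that $f(\ell)\le f_x(\ell)$ for each $\ell$ occurring in $x$.

(b) The first claim is clear. If $g(\ell)\le k$ for some $\ell$, then
$(\ell,k)\in\up g\setminus F$, since $k$ is even.

(c) A pair $(\ell,n)\in U$ is in $C(x)$ iff $f(\ell')\le n$ for all
$\ell'\in\delta(\ell,\sigma)$. As $n$ is even when $\ell\in\alpha$, this is
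equivalent to $\Phi(f)(\ell)\le n$.
\end{proof}

Parts (a) and (b) give, for all characteristic functions $f$ and $g$,
\begin{equation}\label{eq:box}
\sem{f,g}=\Bx(\up f,\up g).
\end{equation}
We can now prove the main theorem. Theorem~5.4 of~\cite{DR09} is the case
$k=2(|\Loc|-|\alpha|)$.

\begin{thm}\label{thm:main}
Let $\A$ be an NBW, $k\ge 0$ an even number, $\sigma$ a letter, and $f\le g$
characteristic functions. The set $L_{\Pre}$ returned on input $\tuple{f,g}$
satisfies
\[
\sem{L_{\Pre}}=\Pre_\sigma(\sem{f,g})\quad\text{in }\KVMH(\A,k).
\]
Moreover, for every $\tuple{f',g'}\in L_{\Pre}$ we have $f'\le g'$, and $f'$ and
$g'$ are even on $\alpha$.
\end{thm}

\begin{proof}
Let $S=\up f$, $O=\up g$ and $T=O\cup(S\cap F)$. By Lemma~\ref{lem:ranks}(a)
and~(b), the hypotheses of Lemma~\ref{lem:box} hold.

A location $\ell\in\alpha$ does not occur in $S\cap F$, and a location
$\ell\notin\alpha$ occurs there with exactly the odd ranks between $f(\ell)$ and
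$k$. Since $f_O=g$, taking least ranks gives $f_T=h$. Also $f_S=f$, so
Lemma~\ref{lem:ranks}(c) gives $C(S)=\up\Phi(f)$ and $C(T)=\up\Phi(h)$. By
\eqref{eq:box} and Lemma~\ref{lem:box},
\begin{align*}
\Pre_\sigma(\sem{f,g})
&=\Bx(\up\Phi(h),\emptyset)\cup\Bx(\up\Phi(f),\up\Phi(h))\\
&=\sem{\Phi(h),f_\emptyset}\cup\sem{\Phi(f),\Phi(h)},
\end{align*}
with the second term omitted when $\up\Phi(h)=\emptyset$, that is, when
$\Phi(h)=f_\emptyset$. This is $\sem{L_{\Pre}}$.

Finally, $T\subseteq S$ gives $C(T)\subseteq C(S)$, hence $\Phi(f)\le\Phi(h)$ by
Lemma~\ref{lem:ranks}(a). The inequality $\Phi(h)\le f_\emptyset$ and evenness
on $\alpha$ hold by definition.
\end{proof}

The choice of $\up f$ among the sets with characteristic function $f$ is what
makes the reduction work. For example, let $\Loc=\{\ell\}$, $\alpha=\emptyset$,
$k=2$, $f(\ell)=0$ and $g=f_\emptyset$. The set $S=\{(\ell,0)\}$ also has
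characteristic function $f$, but $\Bx(S,\emptyset)$ is strictly smaller than
$\sem{f,g}$, and it would give $T=\emptyset$ although $h(\ell)=1$.

The simulation pre-order of~\cite{DR09} was not used, and its simulation
property is a consequence of the theorem. In our notation, it puts
$q\preceq_{\sf univ}\tuple{t,r}$ when $q\in\sem{f_t,f_r}$. Suppose that
$\tuple{t,r}$ is a $\sigma$-successor of $q$ and that
$q'\preceq_{\sf univ}q$. Since $r\subseteq t$, we have $f_t\le f_r$, so
$\Pre_\sigma(\sem{f_t,f_r})$ is a union of represented sets and is therefore
downward closed. It contains $q$, hence $q'$. Thus $q'$ has a $\sigma$-successor
below $\tuple{t,r}$. By definition, $q'$ is accepting whenever $q$ is.

\section{Fixed Points and Language Inclusion}\label{sec:incl}

For completeness, we recall how Theorem~\ref{thm:main} yields the decision
procedures of~\cite{DR09}. As in that paper, this step uses two classical facts.
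\begin{itemize}
\item For $k=2(|\Loc|-|\alpha|)$, the automaton $\KVMH(\A,k)$ accepts
$\Sigma^\omega\setminus\Lang(\A)$~\cite{KV01,MH84}; this value of $k$ is
from~\cite{GKSV03}.
\item A state of a finite nondeterministic automaton has a run visiting each of
the sets $\beta_1,\dots,\beta_m$ infinitely often ($m\ge1$) iff it belongs
to the following set~\cite{EL86}:
\begin{equation}\label{eq:fix}
\nu y\cdot\bigcap_{i=1}^m\mu x\cdot\bigl(\Pre(x)\cup(\Pre(y)\cap\beta_i)\bigr).
\end{equation}
\end{itemize}

\begin{cor}
Let $\A$ and $\A_1$ be NBW over the same alphabet. Universality of $\A$ is
decided by evaluating~\eqref{eq:fix} on finite sets of pairs $f\le g$, with
predecessors computed as in Section~\ref{sec:univ}. The inclusion
$\Lang(\A_1)\subseteq\Lang(\A)$ is decided in the same way, with one such set
for each location of $\A_1$.
\end{cor}

\begin{proof}
Take $k=2(|\Loc|-|\alpha|)$, and let $0$ be the zero function. The accepting
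states of $\KVMH(\A,k)$ form the set $\sem{0,f_\emptyset}$, and the other states
form $\sem{0,0}$. Unions are computed by merging sets of pairs, and predecessors
by Theorem~\ref{thm:main}. Since $\up f\cap\up f'=\up\max(f,f')$,
equation~\eqref{eq:box} gives
\[
\sem{f,g}\cap\sem{f',g'}=\sem{\max(f,f'),\max(g,g')}
\]
if $g=g'=f_\emptyset$ or $\max(g,g')\ne f_\emptyset$, and the intersection is
empty otherwise. All these operations preserve the condition $f\le g$.

A box $\Bx(S,O)$ is contained in a union of boxes iff one of them contains
$\tuple{S,O}$, in which case that one contains all of $\Bx(S,O)$. So pairwise
comparisons detect when an iteration has stabilized, and pairs whose boxes are
not maximal may be discarded. We can thus evaluate~\eqref{eq:fix} with $m=1$ and
$\beta_1=\sem{0,f_\emptyset}$. The automaton $\A$ is universal iff the result
does not contain the initial state.

For inclusion, take the synchronous product of $\A_1$ and $\KVMH(\A,k)$, with
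$m=2$ and $\beta_i$ the set of states whose $i$-th component is accepting. Set
operations are performed separately for each location $\ell$ of $\A_1$, and
\[
\Pre_\sigma(\{\ell\}\times\sem{f,g})
=\Pre_\sigma(\{\ell\})\times\Pre_\sigma(\sem{f,g}).
\]
The inclusion holds iff the initial state of the product is not
in~\eqref{eq:fix}.
\end{proof}

\section{Conclusion}

A pair of characteristic functions denotes a box for ordinary set inclusion. The
predecessor algorithm for NBW is therefore the predecessor formula for
breakpoint automata, applied to two upward-closed sets of ranked locations and
read through least ranks. The formula itself needs only monotonicity. It applies
to any construction of the form in Definition~\ref{def:bp}, and in each new
instance what remains is to find a compact description of the sets
$C_\sigma(S)$ and $C_\sigma(T)$.

\end{document}
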